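\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Cp}{cap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\RE}{Re}

\begin{document}

\title{Capacity Law and Minimum Sampling Rate for Digital Secondary Control of AC Microgrids Under FDI Attacks of Exponential Type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines the limits of digital secondary control under exponentially growing false data injection (FDI) attacks whose modes lie in a known set $K$. The set is compact, convex, symmetric about the real axis, and contains $0$ and a growing mode. We use the integrator model of the inverter setpoints, with unsaturated inputs and an arbitrary hold. With exact samples of period $h$, some controller keeps the containment error bounded under all such attacks if and only if $e^{hK}$ has logarithmic capacity less than one. In that case a linear, fully distributed controller gives exponential convergence for any known delay. We also find the exact optimal error exponent under bounded or geometrically decaying measurement noise. When $K$ is the disc $|s|\le\rho$ or the interval $[0,\rho]$ and samples are exact, no deterministic nonuniform or self-triggered schedule beats periodic sampling at the same average rate. For the disc, the critical rate is $\rho/\alpha$, where $\alpha=0.843\ldots$ is the constant in Pisot's theorem on integer-valued entire functions. Under bounded noise no finite rate suffices for the disc, but the growth exponent can be cut from $\rho$ to about $\rho^2h/2$ when $\rho h$ is small.
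\end{abstract}

\begin{IEEEkeywords}
Resilient secondary control, unbounded FDI attacks, AC microgrids, sampled-data control, logarithmic capacity.
\end{IEEEkeywords}

\section{Introduction}
An islanded AC microgrid relies on a distributed secondary layer to restore frequency and voltage, and false data added to the inputs of that layer drive the setpoints away. Research on resilient control has enlarged the admissible attacks step by step, from signals with a bounded derivative \cite{zuo} to polynomially growing signals \cite{wang}. Rajabinezhad et al.\ \cite{src} then proposed an adaptive law for all attacks with $|\mu(t)|\le\gamma e^{\rho t}$. The same envelope has since been used for DC microgrids \cite{dc} and control-affine systems \cite{clf}. These works give sufficient conditions for controllers that measure continuously. The controllers, however, run on digital hardware, as in the experiment of \cite{src}. This leaves open which exponentially growing attacks can be contained at all, and how often one must measure to contain them.

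Limits of this kind have been studied for uncertain nonlinear plants \cite{xie,xue,liu}, and optimal sampling schedules for $h_2$ and $h_\infty$ control \cite{antunes}. The closest work concerns prediction. Rosenblatt \cite{rosenblatt} and Babayan (see \cite{babayan}) found the exponential decay of the finite-past prediction error of stationary sequences with gaps in the spectrum; its rate is a logarithmic capacity. Chebyshev polynomials have been used to predict marginally stable systems \cite{marsden}, and \cite{ranmilo} treats finitely many unstable modes when the output stays bounded. The condition $\Cp e^{K}<1$ appears in the arithmetic of entire functions \cite{pisot,buck}. The link between one-step prediction on a lattice and Chebyshev polynomials is thus classical, and we use it. It does not control the error between samples, and it says nothing about other schedules.

In this paper we solve the control problem, for the model of Section~III and the mode sets $K$ of Assumption~\ref{as:K}. The contributions are as follows.

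$\bullet$ For periodic sampling, the optimal exponent of the attack-induced error is $h^{-1}\log\Cp E$. Here $E$ is the union of $e^{hK}$ and a disc that represents the measurement noise. A linear, fully distributed controller approaches this exponent in continuous time, for any known delay. No centralized nonlinear controller does better (Theorem~\ref{th:1}).

$\bullet$ For a disc $|s|\le\rho$ or an interval $[0,\rho]$ of modes, with exact samples, the same exponent is optimal among all deterministic self-triggered schedules of the same average rate. The critical rates are $\rho/0.843\ldots$ and $\rho/\ln5$, respectively (Theorem~\ref{th:2}).

$\bullet$ At any finite sampling rate, the error cannot be kept bounded for the disc class under bounded noise. Nor can it be kept bounded for the envelope class of \cite{src}, even without noise (Theorem~\ref{th:3}).

\section{Preliminaries}
\subsection{Notation and Graph Theory}
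The inverters are indexed by $\mathscr F=\{1,\dots,N\}$ and the leaders by $\mathscr L$. The communication digraph has weights $a_{ij}\ge0$, Laplacian $\mathcal L$, and pinning matrices $\mathcal G_\ell=\operatorname{diag}(g_{i\ell})$ with $g_{i\ell}\ge0$. We write $D_\rho=\{s\in\mathbb C:|s|\le\rho\}$, $I_\rho=[0,\rho]$ and $e^{hK}=\{e^{hs}:s\in K\}$. The letter $C$ denotes constants that may change from line to line.

\subsection{Logarithmic Capacity}
Let $E\subset\mathbb C$ be compact, with logarithmic capacity $\Cp E>0$, and let $\|p\|_E=\max_E|p|$. Let $g_E$ be the Green function of the unbounded component of $\mathbb C\setminus E$, extended by zero, so that $g_E(z)=\log|z|-\log\Cp E+o(1)$ at infinity. We use these standard facts \cite{ransford}.

(P1) Every monic $p$ of degree $n$ has $\|p\|_E\ge(\Cp E)^n$, and the minimum of $\|p\|_E^{1/n}$ over such $p$ tends to $\Cp E$.

(P2) Capacity is monotone, is continuous along decreasing sequences of compact sets, and is unchanged by adding a point. A disc has capacity equal to its radius, and a segment has capacity one quarter of its length.

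(P3) If $\deg p\le n$, then $|p(z)|\le\|p\|_Ee^{ng_E(z)}$. If $E$ is connected, then $g_E(z)^2\le\dist(z,E)/\Cp E$. The second bound follows from Koebe's growth theorem, which gives $|z-z_0|\ge4\Cp(E)\sinh^2(g_E(z)/2)$ for $z_0\in E$.

(P4) If $E\subset D_r$ and a compact set $E'\supset E$ contains a segment outside $D_r$, then $\Cp E'>\Cp E$. Otherwise the two equilibrium measures would coincide, and $g_E$ would vanish quasi-everywhere on the segment.

\section{Cooperative Control of AC Microgrids}
Under droop control, inverter $i$ has frequency $\omega_{n_i}-m_{P_i}P_i$ and voltage $V_{n_i}-n_{Q_i}Q_i$. The secondary layer obtains each setpoint by integrating an input. The two loops have the same form, so we write $x_i$ for either $\omega_{n_i}$ or $V_{n_i}$. With an attack $\mu_i$ on the input channel, the model of \cite{src} is
\begin{equation}\label{eq:plant}
\dot x_i=u_i+\mu_i,\qquad i\in\mathscr F .
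\end{equation}
As in the analysis there, the leader values $x_\ell^{\rm ref}$ are treated as constants, communication is not corrupted, and neither power flow nor saturation is modeled.

\begin{assumption}\label{as:graph}
Every inverter can be reached from some leader along a directed path.
\end{assumption}

The containment error is $\tilde x=x-\bar x$, where
\[
\bar x=\Big(\mathcal L+\sum_{\ell\in\mathscr L}\mathcal G_\ell\Big)^{-1}\sum_{\ell\in\mathscr L}\mathcal G_\ell\mathbf 1_Nx_\ell^{\rm ref}.
\]
Following the two-layer architecture used, for example, in \cite{nemat}, each inverter keeps a virtual setpoint and updates it once per communication round:
\begin{equation}\label{eq:virtual}
y_i^{+}=\frac{y_i+\sum_ja_{ij}y_j+\sum_\ell g_{i\ell}x_\ell^{\rm ref}}{1+\sum_ja_{ij}+\sum_\ell g_{i\ell}} .
\end{equation}
The iteration matrix is substochastic, and by Assumption~\ref{as:graph} its spectral radius is below one. The fixed point is $\bar x$. Let $y(t)$ be the linear interpolation of the iterates, with rounds of a fixed length exceeding the communication delay. Then
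\begin{equation}\label{eq:nominal}
\|y(t)-\bar x\|\le Ce^{\lambda_0t}\quad\text{for some }\lambda_0<0 .
\end{equation}

\section{Problem Formulation}
\begin{definition}[Digital controller]\label{def:ctrl}
A digital controller reads $x(t_k)+v_k$ at instants $0\le t_0<t_1<\cdots$, finitely many in each bounded interval, where $v_k$ is noise. The instant $t_0$ and the input before it are fixed. The instant $t_{k+1}$ and the locally integrable input on $[t_k,t_{k+1})$ are arbitrary deterministic functions of the readings up to $t_k$. The controller is \emph{$h$-periodic} if $t_k=kh$. It has \emph{rate at most $1/h$} if, in every run under consideration,
\[
\liminf_{t\to\infty}\frac{\nu(t)}t\le\frac1h,\qquad \nu(t)=\#\{k:t_k<t\}.
\]
\end{definition}

Such a controller may be centralized, nonlinear and self-triggered, and may have unlimited memory. A trigger that watches the state continuously is not covered.

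\begin{assumption}\label{as:K}
The mode set $K\subset\mathbb C$ is compact, convex and symmetric about the real axis. It contains $0$ and a point with positive real part.
\end{assumption}

\begin{definition}[Attack class]
Put $H_K(t)=\max_{s\in K}\RE(st)$ for $t\in\mathbb C$. The class $\mathcal A(K)$ consists of the entire functions $\mu$, real on $\mathbb R$, such that for every $\varepsilon>0$ there is a $\gamma$ with
\[
|\mu(t)|\le\gamma e^{H_K(t)+\varepsilon|t|},\qquad t\in\mathbb C .
\]
An attack is \emph{$K$-admissible} if each $\mu_i$ is locally integrable and agrees with a member of $\mathcal A(K)$ from some unknown time onward.
\end{definition}

By P\'olya's theorem \cite[Ch.~5]{boas}, every $\mu\in\mathcal A(K)$ can be written as
\begin{equation}\label{eq:polya}
\mu(t)=\frac1{2\pi\mathrm i}\oint e^{st}B(s)\,ds ,
\end{equation}
where the Laplace transform $B$ is holomorphic off $K$ and the contour is any convex curve surrounding $K$. The class is closed under differentiation and, since $0\in K$, under integration.

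\begin{remark}
The class contains every real sum of terms $ct^je^{st}$ with $s\in K$, and every real mixture of such exponentials by a finite measure. Amplitudes and the number of modes are unrestricted. Taylor expansion shows that $\mu\in\mathcal A(D_\rho)$ exactly when, for each $\rho'>\rho$, there is a $\gamma$ with
\[
|\mu^{(j)}(t)|\le\gamma\,\rho'^{\,j}e^{\rho't}\qquad(j\ge0,\ t\ge0).
\]
This is the envelope of \cite{src}, imposed on the derivatives as well. Theorem~\ref{th:3}(c) shows that the envelope alone is not enough.
\end{remark}

\begin{assumption}\label{as:noise}
For a given $\theta\in(0,1]$, the noise satisfies $|v_{i,k}|\le\bar v\,\theta^k$ for some $\bar v$. We write $\theta=0$ for exact samples.
\end{assumption}

A controller \emph{contains} a class of attacks if $\tilde x$ is bounded for every attack in the class, every initial state and every allowed noise. This asks for less than uniform ultimate boundedness.

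\begin{problem}
Find the best exponential rate of the error that $h$-periodic controllers can guarantee against $K$-admissible attacks, and decide when these attacks can be contained.
\end{problem}

\begin{problem}
Find the least average sampling rate needed for containment when the controller also chooses the instants.
\end{problem}

\section{Fully Distributed Defense Design and Exact Limits}
Both answers are expressed through
\begin{equation}\label{eq:Lambda}
E=e^{hK}\cup D_\theta,\qquad \Lambda(K,h,\theta)=\frac1h\log\Cp E .
\end{equation}
Let $M_i(t)=x_i(0)+\int_0^t\mu_i$, so that $x_i(t)=M_i(t)+\int_0^tu_i$. An inverter knows its own input, so each reading gives it a noisy sample of $M_i$. The defense extrapolates these samples with the following polynomials.

\begin{lemma}\label{lem:pred}
Let Assumption~\ref{as:K} hold, and let $b>\Cp E$ and $L\ge1$. There are $\eta>0$, $\theta'>\theta$, a constant $C$, and polynomials $p_{n,\tau}(z)=\sum_{k=0}^np_{n,k}(\tau)z^k$ with coefficients smooth in $\tau$, such that for all $n\ge0$ and $\tau\in[0,L]$,
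\begin{align}
|e^{hs(n+\tau)}-p_{n,\tau}(e^{hs})|&\le Cb^n\quad\text{if }\dist(s,K)\le\eta,\label{eq:p1}\\
|p_{n,k}(\tau)|&\le Cb^n\theta'^{-k}.\label{eq:p2}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~A; the polynomials are given by \eqref{eq:hermite}.
\end{proof}

Suppose each reading becomes available after a known delay $\Delta\ge0$. Fix $\lambda>\Lambda(K,h,\theta)$. Put $d=\lceil\Delta/h\rceil$ and apply Lemma~\ref{lem:pred} with $b=e^{\lambda h}$ and $L=d+2$. At time $t=(j+\sigma)h$, with $j$ an integer and $0\le\sigma<1$, inverter $i$ uses
\begin{equation}\label{eq:ctrl}
\left\{
\begin{aligned}
Y_{i,k}&=x_i(kh)+v_{i,k}-\textstyle\int_0^{kh}u_i,\\
\hat M_{i,n}(t)&=\RE\textstyle\sum_{k=0}^np_{n,k}(t/h-n)\,Y_{i,k},\\
\hat M_i(t)&=(1-\sigma)\hat M_{i,j-d-1}(t)+\sigma\hat M_{i,j-d}(t),\\
u_i&=\dot y_i-\tfrac{d}{dt}\hat M_i ,
\end{aligned}\right.
\end{equation}
with $\hat M_{i,n}\equiv y_i(0)$ for $n<0$. The third line makes $\hat M_i$ continuous, so $u_i$ has no impulses. The law is linear and time-varying, and its memory grows with time. It needs no knowledge of the global graph or of the amplitude and starting time of the attack.

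\begin{theorem}\label{th:1}
Let Assumptions~\ref{as:graph}--\ref{as:noise} hold and let $\Lambda=\Lambda(K,h,\theta)$.

(a) For every $\lambda>\Lambda$ and $\Delta\ge0$, the law \eqref{eq:virtual}, \eqref{eq:ctrl} gives, under every $K$-admissible attack and for all $t\ge0$,
\[
\|x(t)-y(t)\|\le Ce^{\lambda t},\qquad \|\tilde x(t)\|\le Ce^{\max\{\lambda,\lambda_0\}t}.
\]
Here $C$ may depend on the attack, the initial state and $\bar v$.

(b) For every $h$-periodic controller, every $\lambda<\Lambda$ and every $\bar v>0$, there are an initial state, an allowed noise, and an attack in $\mathcal A(K)$ on a single inverter such that
\begin{equation}\label{eq:fail}
\limsup_{t\to\infty}e^{-\lambda t}\|\tilde x(t)\|=\infty .
\end{equation}

(c) With exact samples, some $h$-periodic controller contains the $K$-admissible attacks if and only if $\Cp e^{hK}<1$.
\end{theorem}
\begin{proof}
See Appendices~A and~B.
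\end{proof}

Thus the delay does not affect the exponent, and noise acts like an extra disc of attack modes.

We next let the controller choose when to measure. The function $r\mapsto\Cp e^{D_r}$ is continuous (Appendix~C) and, by (P2) and (P4), increases strictly from $0$ to $\infty$. Let $\alpha$ be the unique solution of
\[
\Cp e^{D_\alpha}=1 .
\]
This is the constant $\alpha=0.843\ldots$ of Pisot's theorem \cite{pisot,buck}. Its numerical value is not used in the proofs.

\begin{theorem}\label{th:2}
Let Assumption~\ref{as:graph} hold, let $K$ be $D_\rho$ or $I_\rho$ with $\rho>0$, and let the samples be exact. For every digital controller of rate at most $1/h$ and every $\lambda<\Lambda(K,h,0)$, there are an initial state and an attack in $\mathcal A(K)$ on a single inverter for which \eqref{eq:fail} holds.

Consequently, the infimum of the rates at which the $K$-admissible attacks can be contained is
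\[
\frac{\rho}{\alpha}\ \text{ for }K=D_\rho,\qquad \frac{\rho}{\ln5}\ \text{ for }K=I_\rho .
\]
Above this rate, \eqref{eq:ctrl} gives exponential convergence. Below it, every controller has an exponentially unbounded error under some attack.
\end{theorem}
\begin{proof}
See Appendix~C.
\end{proof}

\begin{remark}
By Carlson's theorem \cite[Ch.~9]{boas}, the whole sequence of samples determines a member of $\mathcal A(D_\rho)$ whenever $\rho h<\pi$. For $\alpha\le\rho h<\pi$ the attack is therefore identifiable, but not soon enough to be cancelled. Newton extrapolation, whose one-step error on a mode is $(e^{hs}-1)^n$, covers the two classes only for $\rho h<\ln2$.
\end{remark}

\begin{theorem}\label{th:3}
Let Assumption~\ref{as:graph} hold and let $\rho>0$.

(a) Under bounded noise, $\Lambda(K,h,1)>0$ for every $K$ satisfying Assumption~\ref{as:K}. As $\rho h\to0$,
\[
\Lambda(D_\rho,h,1)=\tfrac12\rho^2h\,\big(1+O(\rho^2h^2)\big).
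\]

(b) Under noise bounded by any $\bar v>0$, no digital controller of rate at most $1/h$ contains $\mathcal A(D_\rho)$, however small $h$ is.

(c) Let the samples be exact. For every $\gamma,h>0$, every $\lambda<\rho$ and every digital controller of rate at most $1/h$, some continuous attack with $|\mu_i(t)|\le\gamma e^{\rho t}$ produces \eqref{eq:fail}.
\end{theorem}
\begin{proof}
See Appendix~D.
\end{proof}

Part (c) does not concern the continuous-time claims of \cite{src}. It shows that their conclusion cannot hold for any sampled implementation.

\begin{remark}
Theorem~\ref{th:1}(a) needs a hold that varies within each period. Under a zero-order hold, $x_i-M_i$ is affine on each period. The second difference of $x_i$ over the endpoints and the midpoint then equals that of $M_i$, which is unbounded even for a known attack $e^{\rho t}$.
\end{remark}

\section{Case Studies}
The cases in Table~\ref{tab} are evaluations of \eqref{eq:Lambda}, not simulations. For the third row, $z\mapsto z+1/z$ maps the complement of $D_1\cup[1,e^{\rho h}]$ conformally onto that of $[-2,2\cosh\rho h]$. In the last row $K$ is the rectangle $0\le\RE s\le\rho$, $|\operatorname{Im}s|\le\pi/h$. There $\Lambda=\rho$, the exponent without any defense.

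\begin{table}[h]
\centering
\caption{Limits of periodic control.}\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
$K$&$\theta$&$\Cp E$&Containment\\
\midrule
$I_\rho$&$0$&$(e^{\rho h}-1)/4$&iff $\rho h<\ln5$\\
$D_\rho$&$0$&$\Cp e^{D_{\rho h}}$&iff $\rho h<\alpha$\\
$I_\rho$&$1$&$\cosh^2(\rho h/2)$&never\\
$D_\rho$&$1$&$1+\frac12(\rho h)^2+O((\rho h)^4)$&never\\
rectangle&any&$e^{\rho h}$&never\\
\bottomrule
\end{tabular}
\end{table}

The test attacks of \cite{src} switch finitely often and end in a constant plus an exponential of rate at most $\rho=0.45\,\mathrm s^{-1}$. Continued indefinitely, they are $I_\rho$-admissible. With exact samples, the critical period is about $3.58$~s for the whole class $\mathcal A(I_\rho)$ and about $1.87$~s for $\mathcal A(D_\rho)$.

With bounded noise and $h=1$~ms, the optimal exponent for $\mathcal A(D_\rho)$ is about $1.0\times10^{-4}\,\mathrm s^{-1}$. The asymptotic time constant of the divergence thus rises from $2.2$~s to about $2.7$~hours. These figures concern exponents only; we have not estimated the constant $C$.

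\section{Conclusion}
For the setpoint model \eqref{eq:plant} and the mode sets of Assumption~\ref{as:K}, the limit of periodic digital defense is set by the capacity of the sampled modes together with the noise disc. A linear, fully distributed law approaches this limit. For the disc and the interval, with exact samples, no self-triggered schedule improves on it, which gives the critical rates $\rho/\alpha$ and $\rho/\ln5$. We have not settled the optimality of periodic sampling for other sets $K$, or the behavior of nonperiodic schedules exactly at the critical rate.

\appendices
\section{Proofs of Lemma~\ref{lem:pred} and Theorem~\ref{th:1}(a)}
We rescale time so that $h=1$.

\begin{proof}[Proof of Lemma~\ref{lem:pred}]
Between samples we must approximate the multivalued function $z^{n+\tau}$. We place its branch cut where a near-extremal polynomial of $E$ is large.

\emph{Step 1: the cut.} By (P2), choose $\eta>0$ and $\theta'>\theta$ such that $\Cp E'<b$, where
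\[
K'=\{s:\dist(s,K)\le2\eta\},\qquad E'=e^{K'}\cup D_{\theta'} .
\]
By (P1) there are $a<b$ and a monic $w$ of degree $m\ge1$ with $|w|\le a^m$ on $E'$. Note that $\theta'\le\Cp E'<b$. Fix $c\in(a/b,1)$ and let
\[
G=\{\zeta\ne0:|w(\zeta)|>c^m|\zeta|^m\}.
\]
Choose $R>b$ such that $G\supset\{|\zeta|\ge R\}$ and $E'\subset\{|z|<R\}$.

The unbounded component of the open set $G$ meets the circle $|\zeta|=b$. If it did not, it would lie in $|\zeta|>b$. The function $w(\zeta)/\zeta^m$ would then be holomorphic on it and at infinity, with modulus $c^m<1$ on the boundary and value $1$ at infinity. This contradicts the maximum principle.

Hence there is a simple polygonal arc $\Gamma\subset G$ that joins the circles $|\zeta|=b$ and $|\zeta|=R$ and otherwise lies between them. On $\Sigma=\Gamma\cup\{|\zeta|=R\}$ we have $|w|>(cb)^m>a^m$. So $\Sigma$ is at a positive distance from $E'$.

\emph{Step 2: the polynomials.} The domain $\Omega=\{b<|z|<R\}\setminus\Gamma$ is simply connected. The set $K'\cap\{\RE s>\log b\}$ is convex, and the exponential maps it into $\Omega$. There is therefore a branch of the logarithm on $\Omega$ with $\log e^s=s$ on this set. Use it to define $f(\zeta)=\zeta^{n+\tau}$.

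Write $n+1=lm+q$ with $0\le q<m$, and put $W(\zeta)=\zeta^qw(\zeta)^l$. On $\Sigma$ we have $|W(\zeta)|\ge(c|\zeta|)^{n+1}$. Thus, uniformly in $n$ and $\tau\in[0,L]$,
\begin{equation}\label{eq:W}
|W|\le Ca^n\ \text{on }E',\qquad |f/W|\le Cc^{-n}\ \text{on }\Sigma .
\end{equation}
Split the oriented boundary of $\Omega$ into the inner circle $\partial_0$ and the rest $\partial_1$, which consists of the outer circle and both banks of $\Gamma$. Define
\begin{equation}\label{eq:hermite}
p_{n,\tau}(z)=\frac1{2\pi\mathrm i}\int_{\partial_1}\frac{f(\zeta)}{W(\zeta)}\,\frac{W(\zeta)-W(z)}{\zeta-z}\,d\zeta .
\end{equation}
This is a polynomial of degree at most $n$, with coefficients smooth in $\tau$.

\emph{Step 3: the estimates.} Let $z\in E'$ with $|z|\ne b$. Put $f_*(z)=f(z)$ if $|z|>b$, in which case $z\in\Omega$, and $f_*(z)=0$ otherwise. Cauchy's formula gives
\begin{multline*}
f_*(z)-p_{n,\tau}(z)=\frac1{2\pi\mathrm i}\int_{\partial_0}\frac{f(\zeta)\,d\zeta}{\zeta-z}\\
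+\frac{W(z)}{2\pi\mathrm i}\int_{\partial_1}\frac{f(\zeta)\,d\zeta}{W(\zeta)(\zeta-z)} .
\end{multline*}
The first term is at most $Cb^n/||z|-b|$ in modulus. By \eqref{eq:W}, the second is at most $C(a/c)^n\le Cb^n$.

On $|z|=\theta'$ this gives $|p_{n,\tau}|\le Cb^n$, and Cauchy's coefficient estimate yields \eqref{eq:p2}.

Now let $\varphi(s)=e^{s(n+\tau)}-p_{n,\tau}(e^s)$ and $s\in K'$. If $\RE s>\log b$, then $e^{s(n+\tau)}=f_*(e^s)$. If $\RE s<\log b$, then $|e^{s(n+\tau)}|\le Cb^n$. Since $K'$ is bounded, in both cases
\[
|\varphi(s)|\le Cb^n/|\RE s-\log b| .
\]
The function $|\varphi|^{1/2}$ is subharmonic, and the averages of $|\RE s-\log b|^{-1/2}$ over discs of radius $\eta$ are uniformly bounded. The mean value inequality on such discs gives \eqref{eq:p1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}(a)]
The function $M_i$ agrees from some time onward with a function $M\in\mathcal A(K)$. Hence $Y_{i,k}=M(k)+v_k'$, where $v'_k=v_{i,k}$ for all but finitely many $k$. In particular, $\sum_k|v_k'|\theta'^{-k}<\infty$.

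Apply \eqref{eq:polya} to $M$ on the contour $\dist(s,K)=\eta$. By \eqref{eq:p1},
\[
\Big|M(n+\tau)-\sum_{k=0}^np_{n,k}(\tau)M(k)\Big|\le Cb^n .
\]
By \eqref{eq:p2}, also $|\sum_kp_{n,k}(\tau)v_k'|\le Cb^n$. Since $M$ is real, $|M(t)-\hat M_{i,n}(t)|\le Cb^n$ for $t\in[n,n+L]$.

On $[j,j+1)$, the law \eqref{eq:ctrl} takes a convex combination of the predictors with $n=j-d-1$ and $n=j-d$. Their data are available by time $j$, and $0\le t-n\le L$ for both. So $|M_i(t)-\hat M_i(t)|\le Ce^{\lambda t}$ for large $t$, and for all $t\ge0$ after enlarging $C$.

Finally, $\hat M_i$ is continuous and $\hat M_i(0)=y_i(0)$. Therefore $\int_0^tu_i=y_i-\hat M_i$, that is, $x_i-y_i=M_i-\hat M_i$. Together with \eqref{eq:nominal}, this proves both bounds.
\end{proof}

\section{Proof of Theorem~\ref{th:1}(b), (c)}
Fix a controller and any $x^0\in\mathbb R^N$. A \emph{scenario} is a pair $(M,v)$ of real functions on $[0,\infty)$. It specifies $M_1=x_1^0+M$ and $v_{1,k}=v(t_k)$, while $M_i\equiv x_i^0$ and $v_{i,k}=0$ for $i\neq1$. The controller sees a scenario only through the values of $M+v$ at the sampling instants.

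The next lemma is a gliding hump argument. It needs no continuity of the controller.

\begin{lemma}\label{lem:hump}
Let $\mathcal B$ be a nonempty, pointwise bounded set of scenarios that contains $\sum_j\delta_jB_j$ whenever $B_j\in\mathcal B$ and $\sum_j|\delta_j|\le1$. Suppose that for every $S\in\mathcal B$ and $A>0$ there are arbitrarily large $T$, each with a pair $(F,\phi)\in\mathcal B$, such that
\begin{itemize}
\item $F+\phi=0$ at all sampling instants of $S$ before $T$;
\item $|F(T)|\ge Ae^{\lambda T}$.
\end{itemize}
Then some scenario in $\mathcal B$ produces \eqref{eq:fail}.
\end{lemma}
\begin{proof}
Start with $S_0=0$ and $T_0=0$. Given $S_{j-1}$ and $T_0,\dots,T_{j-1}$, choose $0<\delta_j\le2^{-j}$ so small that
\begin{equation}\label{eq:small}
\delta_j\sup_{(M,v)\in\mathcal B}|M(T_l)|\le2^{-j}e^{\lambda T_l}\qquad(l<j).
\end{equation}
Apply the hypothesis to $S_{j-1}$ with $A=j/\delta_j$, obtaining $T_j>T_{j-1}+1$ and $B_j=(F_j,\phi_j)$.

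By induction on the sample index, both scenarios $S_{j-1}\pm\delta_jB_j$ generate the same instants, readings and input before $T_j$ as $S_{j-1}$. Their values of $\tilde x_1(T_j)$ thus differ by $2\delta_jF_j(T_j)$. Let $S_j$ be one of the two for which $|\tilde x_1(T_j)|\ge je^{\lambda T_j}$.

Let $S=\lim_jS_j\in\mathcal B$. All $S_l$ with $l\ge j$ have the same instants before $T_j$, so $F_l+\phi_l$ vanishes at them for every $l>j$. Hence $S$ generates the same input as $S_j$ on $[0,T_j)$. By \eqref{eq:small}, under $S$ we have $|\tilde x_1(T_j)|\ge(j-1)e^{\lambda T_j}$ for every $j$.
\end{proof}

Let $\mathcal B_\theta$ consist of the scenarios in which $M$ is entire, $|M(t)|\le e^{H_K(t)}$ on $\mathbb C$, and $|v(t)|\le\theta^{t/h}$. For $\theta=0$ we require $v=0$. The corresponding attacks $\mu_1=M'$ belong to $\mathcal A(K)$. The set $\bar v\mathcal B_\theta$ has the closure and boundedness properties of Lemma~\ref{lem:hump}, and its noise is allowed. As $A$ is arbitrary, it suffices to find the pairs $(F,\phi)$ in $\mathcal B_\theta$.

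\begin{proof}[Proof of Theorem~\ref{th:1}(b)]
Let $X$ be the disjoint union of $K$ and $D_\theta$, omitting $D_\theta$ if $\theta=0$. Define $Z\in C(X)$ by $Z(s)=e^{hs}$ on $K$ and $Z(z)=z$ on $D_\theta$. By (P1), the distance in $C(X)$ from $Z^n$ to the span of $1,\dots,Z^{n-1}$ is at least $(\Cp E)^n$. By the Hahn--Banach and Riesz theorems, there is a complex measure $\varsigma$ on $X$ of total variation at most one with
\[
\int Z^kd\varsigma=0\quad(k<n),\qquad \int Z^nd\varsigma\ge(\Cp E)^n .
\]
For real $t$ and integer $k\ge0$, put
\[
F(t)=\RE\int_Ke^{st}d\varsigma,\qquad \phi(kh)=\RE\int_{D_\theta}z^kd\varsigma ,
\]
with $\phi=0$ elsewhere, and $\phi\equiv0$ if $\theta=0$. Since $K$ is symmetric, $F$ extends to an entire function bounded by $e^{H_K}$. So $(F,\phi)\in\mathcal B_\theta$. Moreover, $F+\phi=0$ at $0,h,\dots,(n-1)h$, and
\[
F(nh)\ge(\Cp E)^n-\theta^n .
\]
By Assumption~\ref{as:K}, $E$ contains a segment outside $D_1$. Hence $\Cp E>\theta$ by (P2) and (P4). It follows that $e^{-\lambda nh}F(nh)\to\infty$ for $\lambda<\Lambda$, and Lemma~\ref{lem:hump} applies with $T=nh$.
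\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}(c)]
If $\Cp e^{hK}<1$, use part (a) with $\lambda<0$. Otherwise, enlarge $\mathcal B_0$ by allowing $|M(t)|\le(1+|t|)e^{H_K(t)}$. The attacks still lie in $\mathcal A(K)$. With $F$ as above, $tF(t)$ vanishes at the samples before $nh$ and is at least $nh$ at $t=nh$. Lemma~\ref{lem:hump} with $\lambda=0$ gives an unbounded error.
\end{proof}

\section{Proof of Theorem~\ref{th:2}}
We first find times at which every past sample is at least as old as its counterpart in a periodic schedule. We then show that older samples are less informative.

\begin{lemma}\label{lem:record}
Suppose $\liminf_{t\to\infty}\nu(t)/t\le1/h$, and let $0<h'<h$. There are arbitrarily large $T$ such that, for each $j\le\nu(T)$, the $j$th most recent instant before $T$ is at most $T-jh'$.
\end{lemma}
\begin{proof}
The function $\nu(t)-t/h'$ is lower semicontinuous and has lower limit $-\infty$. Let $T$ minimize it on $[0,T_*]$. Then $T\to\infty$ as $T_*\to\infty$, and $\nu(T)-\nu(t)\le(T-t)/h'$ for $0\le t\le T$. At the $j$th most recent instant the left side equals $j$.
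\end{proof}

Define a real Hilbert space $\mathcal H$ and vectors $\psi_t\in\mathcal H$ by
\begin{align*}
K=I_\rho:&\quad \mathcal H=L^2([0,\rho],ds/\rho),&&\psi_t(s)=e^{st};\\
K=D_\rho:&\quad \mathcal H=\ell^2(\{0,1,\dots\}),&&\psi_t(k)=(\rho t)^k/k! .
\end{align*}
For $R\in\mathcal H$, the function $F_R(t)=\langle R,\psi_t\rangle$ extends to an entire function with $|F_R(t)|\le\|R\|e^{H_K(t)}$.

For $0\le\tau_1<\dots<\tau_n<T$, let $\Pi(T;\tau)$ be the distance from $\psi_T$ to the span of the $\psi_{\tau_j}$. Let
\begin{equation}\label{eq:res}
R=\psi_T-\sum_{j=1}^nc_j\psi_{\tau_j}
\end{equation}
be the orthogonal residual. Then $F_R(\tau_j)=0$ for all $j$, and $F_R(T)=\|R\|^2=\Pi^2$.

We use the Descartes--Laguerre rule of signs \cite[Part~V, Ch.~1]{ps}. Consider a nonzero real exponential sum, a Laplace integral of a nonzero continuous function over a compact interval, or a nonzero entire power series. The number of its real zeros (positive zeros, for a power series), counted with multiplicity, is at most the number of sign changes of its coefficients or density.

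\begin{lemma}\label{lem:mono}
If $\tau$ and $\tau'$ are increasing $n$-tuples in $[0,T)$ with $\tau_j\le\tau_j'$ for all $j$, then $\Pi(T;\tau)\ge\Pi(T;\tau')$.
\end{lemma}
\begin{proof}
Assume first that $\tau_1>0$. Up to a positive weight, a combination of vectors $\psi_t$ with $t>0$ is an exponential sum in $s$ with exponents $t$, or in $k$ with exponents $\log t$. A nontrivial sum has finitely many real zeros. So these vectors are linearly independent, and they remain so when $\psi_0$ is included. Thus $R\ne0$, and the $c_j$ depend smoothly on $\tau$.

Let $z_0$ be the number of positive zeros of $F_R$, with multiplicity. Let $z_1$ be the number of sign changes of $R$, and $z_2$ that of $(-c_1,\dots,-c_n,1)$. Applying the rule of signs to $F_R$ and then to $R$ gives
\[
n\le z_0\le z_1\le z_2\le n .
\]
Equality holds throughout. From $z_2=n$ we get $\operatorname{sgn}c_j=(-1)^{n-j}$. From $z_0=n$, the $\tau_j$ are simple zeros of $F_R$ and there are no other positive zeros. Since $F_R(T)>0$, also $\operatorname{sgn}F_R'(\tau_j)=(-1)^{n-j}$.

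Differentiate $\|R\|^2$ using \eqref{eq:res}. The terms with derivatives of the $c_j$ vanish by orthogonality, so
\[
\frac{\partial\Pi^2}{\partial\tau_j}=-2c_jF_R'(\tau_j)<0 .
\]
The segment from $\tau$ to $\tau'$ consists of increasing tuples, and the claim follows. The case $\tau_1=0$ follows by continuity.
\end{proof}

\begin{lemma}\label{lem:lattice}
For $h',\varepsilon>0$ there is a $c>0$ such that, for all $T\ge h'$ and $n=\lfloor T/h'\rfloor$,
\[
\Pi(T;T-nh',\dots,T-h')\ge c\,\big(e^{-\varepsilon}\Cp e^{h'K}\big)^n .
\]
\end{lemma}
\begin{proof}
Let $\omega$ be normalized arc length on $[0,\rho]$ or on $|s|=\rho$, according to the case. By definition in the first case, and by Parseval's identity in the second,
\[
\Pi^2=\int|e^{s(T-nh')}\varphi(s)|^2d\omega(s),\qquad \varphi(s)=p(e^{h's}),
\]
for a monic $p$ of degree $n$. The first factor has modulus at least $e^{-\rho h'}$. By (P1), $A=\max_K|\varphi|\ge(\Cp e^{h'K})^n$, and this maximum is attained on the support of $\omega$.

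By (P3) there is an $\eta\in(0,\rho)$, independent of $n$ and $p$, such that $|\varphi|\le Ae^{\varepsilon n}$ within distance $\eta$ of $K$. Cauchy's estimate gives $|\varphi'|\le Ae^{\varepsilon n}/\eta$ on $K$. So $|\varphi|\ge A/2$ on an arc of the support of length $\eta e^{-\varepsilon n}/2$. Integrating over this arc proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
For $h'<h$, the connected set $e^{h'K}$ is contained in $e^{hK}$. Every point of the latter is within $\delta=O(h-h')$ of the former. Applying (P3) to the extremal polynomials of $e^{h'K}$, and then (P1), gives
\[
1\le\frac{\Cp e^{hK}}{\Cp e^{h'K}}\le\exp\sqrt{\delta/\Cp e^{h'K}} .
\]
So $\Lambda(K,h,0)$ is continuous in $h$. Choose $h'<h$ and $\varepsilon>0$ with $\lambda'=\Lambda(K,h',0)-\varepsilon/h'>\lambda$.

Take any scenario in $\mathcal B_0$ and a large time $T$ from Lemma~\ref{lem:record}. Let $\tau$ list the sampling instants before $T$. By Lemma~\ref{lem:mono}, moving the $j$th most recent instant to $T-jh'$, for all $j$, does not increase $\Pi$. Adding the remaining points $T-jh'\ge0$ does not increase it either. Lemma~\ref{lem:lattice} therefore gives
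\[
\Pi(T;\tau)\ge c'e^{\lambda'T},
\]
with $c'>0$ independent of $T$.

Let $R$ be the residual \eqref{eq:res} for $\tau$, and put $F=F_R/\|R\|$. Then $(F,0)\in\mathcal B_0$, the function $F$ vanishes at all instants before $T$, and $F(T)=\Pi(T;\tau)$. Lemma~\ref{lem:hump} gives \eqref{eq:fail}.

Finally, $\Lambda(D_\rho,h,0)$ has the sign of $\rho h-\alpha$. Since $\Cp e^{hI_\rho}=(e^{\rho h}-1)/4$, the exponent $\Lambda(I_\rho,h,0)$ has the sign of $\rho h-\ln5$. The statements about rates follow from \eqref{eq:fail} and Theorem~\ref{th:1}(a).
\end{proof}

\section{Proof of Theorem~\ref{th:3}}
\begin{proof}[Proof of (a)]
Positivity is the inequality $\Cp E>\theta$ of Appendix~B with $\theta=1$. Now let $r=\rho h$ be small, so that $E=e^{D_r}\cup D_1$. For $a>0$ consider
\[
g_a(z)=\log|z|-\frac a2\RE\frac{z+1}{z-1}.
\]
This function is harmonic in $|z|>1$ and vanishes on the unit circle except at $z=1$. The rest of $\partial E$ consists of the points $z=e^{\sigma+\mathrm i\beta}$ with $\sigma^2+\beta^2=r^2$ and $\sigma>0$. There, uniformly,
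\[
g_a=\sigma-\frac{a\sinh\sigma}{2(\cosh\sigma-\cos\beta)}=\sigma\Big(1-\frac a{r^2}\big(1+O(r^2)\big)\Big).
\]
For a suitable $C$, it follows that $g_a\ge0$ on $\partial E$ when $a=r^2(1-Cr^2)$, and $g_a\le0$ on $\partial E$ when $a=r^2(1+Cr^2)$. The difference $g_a-g_E$ is bounded and harmonic outside $E$, with value $\log\Cp E-a/2$ at infinity. The maximum principle gives $\log\Cp E=\frac12r^2(1+O(r^2))$. Divide by $h$.
\end{proof}

\begin{proof}[Proof of (b)]
Fix $h'<h$ and a scenario in $\bar v\mathcal B_1$, with $K=D_\rho$. Take a large $T$ from Lemma~\ref{lem:record}. All instants before $T$ lie in $[0,T']$, where $T'=T-h'$. The function
\[
F(t)=\cosh\big(\rho\sqrt{t^2-T'^2}\big)
\]
is entire. From $2(\RE\sqrt w)^2=|w|+\RE w$ we get $|\RE\sqrt{t^2-T'^2}|\le|\RE t|$, so $|F(t)|\le e^{\rho|t|}$. On $[0,T']$ we have $|F|\le1$. Put $\phi=-F$ there and $\phi=0$ elsewhere. Then $(F,\phi)\in\mathcal B_1$ and
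\[
F(T)=\cosh\big(\rho\sqrt{h'(2T-h')}\big)\to\infty .
\]
Lemma~\ref{lem:hump} with $\lambda=0$ gives an unbounded error.
\end{proof}

\begin{proof}[Proof of (c)]
Let $\mathcal B$ consist of the scenarios with $v=0$, $M\in C^1$, $M(0)=0$ and $|M'(t)|\le\gamma e^{\rho t}$. For any of them, take $h'<h$ and a large $T$ as in Lemma~\ref{lem:record}. Fix a smooth function $\chi$ supported in $[-h',h']$ with $|\chi'|\le1$ and $\chi(0)>0$. Put $F(t)=\gamma e^{\rho(T-h')}\chi(t-T)$. Then $(F,0)\in\mathcal B$, the function $F$ vanishes at all instants before $T$, and $F(T)$ is a fixed positive multiple of $e^{\rho T}$. Lemma~\ref{lem:hump} applies for every $\lambda<\rho$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{zuo} S. Zuo, O. A. Beg, F. L. Lewis, and A. Davoudi, ``Resilient networked AC microgrids under unbounded cyber attacks,'' \emph{IEEE Trans. Smart Grid}, vol.~11, 2020.
\bibitem{wang} Y. Wang, M. Rajabinezhad, and S. Zuo, ``Secondary defense strategies of AC microgrids under polynomially unbounded FDI attacks and communication link faults,'' \emph{IEEE Control Syst. Lett.}, vol.~8, 2024.
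\bibitem{src} M. Rajabinezhad, N. Shams, A. A. Khan, O. A. Beg, and S. Zuo, ``Lyapunov-based resilient secondary synchronization strategy of AC microgrids under exponentially energy-unbounded FDI attacks,'' arXiv:2501.00480.
\bibitem{dc} M. Rajabinezhad, M. Abdirash, X. Cui, and S. Zuo, ``Decentralized attack-resilient CLF-based control of nonlinear DC microgrids under FDI attacks,'' arXiv:2602.19386.
\bibitem{clf} M. Rajabinezhad and S. Zuo, ``A unified framework for attack-resilient CLF-CBF quadratic programs for nonlinear control-affine systems,'' arXiv:2605.20144.
\bibitem{xie} L.-L. Xie and L. Guo, ``How much uncertainty can be dealt with by feedback?'' \emph{IEEE Trans. Autom. Control}, vol.~45, 2000.
\bibitem{xue} F. Xue and L. Guo, ``On limitations of the sampled-data feedback for nonparametric dynamical systems,'' \emph{J. Syst. Sci. Complex.}, vol.~15, 2002.
\bibitem{liu} Z. Liu, ``Fundamental limits of adaptive stabilization with an unknown growth exponent,'' arXiv:2609.02740.
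\bibitem{antunes} D. J. Antunes and J. P. Hespanha, ``Optimal sampling schedules for $h_2$ and $h_\infty$ state-feedback control,'' arXiv:2310.17031.
\bibitem{rosenblatt} M. Rosenblatt, ``Some purely deterministic processes,'' \emph{J. Math. Mech.}, vol.~6, 1957.
\bibitem{babayan} N. M. Babayan and M. S. Ginovyan, ``Asymptotic behavior of the prediction error for stationary sequences,'' \emph{Probab. Surv.}, vol.~20, pp.~664--721, 2023.
\bibitem{marsden} A. Marsden and E. Hazan, ``Universal sequence preconditioning,'' arXiv:2502.06545.
\bibitem{ranmilo} Y. Ran-Milo, A. Assos, and E. Hazan, ``A memory efficient unified algorithm for online learning of linear dynamical systems,'' arXiv:2607.02050.
\bibitem{pisot} C. Pisot, ``Sur les fonctions arithm\'etiques analytiques \`a croissance exponentielle,'' \emph{C. R. Acad. Sci. Paris}, vol.~222, 1946.
\bibitem{buck} R. C. Buck, ``Integral valued entire functions,'' \emph{Duke Math. J.}, vol.~15, pp.~879--891, 1948.
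\bibitem{ransford} T. Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge Univ. Press, 1995.
\bibitem{nemat} M. Nematollahi, K. Khorasani, and N. Meskin, ``Resilient output containment under undisclosed leader dynamics and actuator attacks,'' arXiv:2606.27257.
\bibitem{boas} R. P. Boas, \emph{Entire Functions}. Academic Press, 1954.
\bibitem{ps} G. P\'olya and G. Szeg\H{o}, \emph{Problems and Theorems in Analysis II}. Springer, 1976.
\end{thebibliography}

\end{document}
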